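# The Size of Optimal Factored Policies: Tight Bounds, Conditional for Short Horizons and Unconditional for Very Long Ones

Claude

*Autonomous unpublished manuscript*

## Abstract

An optimal policy of a factored Markov Decision Process (MDP) with $n$ state variables can be stored as a table of $2^n$ actions per time step. Polynomial space is known not to suffice unless PSPACE ⊆ P/poly. We prove lower bounds for exactly optimal policies that nearly match the table.

For polynomial horizons, data structures with polynomial query time need $2^{(1-\varepsilon)n}$ bits, unless nondeterministic circuits can decide quantified Boolean circuits with an exponential saving over exhaustive search. Under the analogous assumption for counting the models of a formula, circuits need $2^{(1-\varepsilon)n}$ gates, even for horizon $O(n)$. With no assumption, there are MDPs of size $O(n)$ whose optimal decision rule at a single time step needs $\Omega(2^n/n)$ gates for every horizon of at least $2^{2^n}$. A standard derandomization assumption lowers this horizon to $2^{O(n)}$.

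## Introduction

Markov Decision Processes are a standard model of planning with actions of uncertain outcome (Boutilier, Dean, & Hanks 1999). A solution is a policy, which selects each action on the basis of what has been observed. When states are assignments to $n$ Boolean variables, listing them is out of the question, and the MDP is given in factored form, for instance by circuits. One would like the optimal policy to have a compact form too.

Liberatore (2002) proved that optimal policies cannot always be stored in polynomial space and queried in polynomial time, unless the polynomial hierarchy collapses. Allender et al. (2002) obtained the stronger consequence PSPACE ⊆ P/poly, even from approximately optimal policies. This settles the question of polynomial size, but leaves a wide gap to the $2^n$ entries of a table. The MDPs in Liberatore's proof, for example, have optimal policies of size $2^{O(n^{1/3})}$. A general method for storing policies in $2^{n/2}$ bits would double the number of variables that can be handled, and these results do not exclude one.

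We close this gap in the following cases. All bounds concern exactly optimal policies of MDPs with two actions. The constant $\varepsilon>0$ is arbitrary, and $c$ is a fixed constant.

| Horizon | MDP size | Assumption | Lower bound |
|---|---|---|---|
| polynomial | polynomial | deciding quantified circuits with $N$ variables needs nondeterministic circuits of size about $2^N$ | $2^{(1-\varepsilon)n}$ bits, for polynomial query time |
| $O(n)$ | polynomial | the same, for counting the models of a formula | $2^{(1-\varepsilon)n}$ gates |
| at least $2^{cn}$ | $O(n)$ | E needs nondeterministic circuits of exponential size | $\Omega(2^n/n)$ gates |
| at least $2^{2^n}$ | $O(n)$ | none | $\Omega(2^n/n)$ gates |

The first two bounds are in the setting of Liberatore's theorem, and their exponent is optimal. Their assumptions are stronger than his. They follow, however, from implications that need no assumption: for every $\alpha>0$, policies of size $2^{\alpha n}$ yield nondeterministic circuits of size about $2^{\alpha N}$ for the problem in question. A weaker assumption therefore gives a correspondingly weaker exponent, with no loss.

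The last two bounds hold for the decision rule of one time step, and are optimal for such a rule up to a constant factor. The rule is the same for all horizons in the stated range, so it is not merely a copy of information supplied in the digits of the horizon.

Earlier proofs write an instance of a hard problem into the state, which spends state variables on describing the instance. For short horizons we build the instance into the transition function, and spend almost all variables on an address in a proof. The optimal action reveals the bit of the proof at that address. A small policy is then a compressed proof, which a nondeterministic circuit can guess. Since there are few compressed proofs, one fixed sample of addresses is enough to expose all false claims.

## Preliminaries

A factored MDP is a tuple $\mathcal M=\langle\mathcal S,s_0,\mathcal A,t,r\rangle$ with states $\mathcal S=\{0,1\}^n$ and initial state $s_0$. Throughout, the actions are $\mathcal A=\{0,1\}$. The circuit $t(s,s',a)$ outputs, in binary, the probability that action $a$ leads from $s$ to $s'$. The circuit $r(s)$ outputs the reward of $s$. Gates have fan-in at most two. The *size* of $\mathcal M$ is $n$ plus the number of gates of $t$ and $r$.

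The horizon $T$ is the number of actions executed. A policy maps a history, that is, the sequence of states and actions up to the current state, to an action. It is optimal if it maximizes the expected total reward of the states visited. Let

$$V_0(s)=r(s),\qquad V_{j+1}(s)=r(s)+\max_a\sum_{s'}t(s,s',a)V_j(s').$$

A policy is optimal exactly when, at each history it reaches with positive probability and with $j+1$ actions left, it chooses an action attaining this maximum. Hence a table of $T2^n$ bits always suffices. The part of the table for one time step has a circuit of $O(2^n/n)$ gates, as does every function of $n$ bits (Shannon 1949).

We consider two representations of a policy. The first is a circuit whose input is the history in binary. The second is a *data structure*: a string of bits, from which a query algorithm computes the action. The algorithm receives $n$, $T$ and the history, and has random access to the string. One algorithm serves a whole class of MDPs. The string may depend arbitrarily on the MDP and the horizon.

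## Complexity and Nondeterministic Circuits

A nondeterministic circuit has some extra inputs, and accepts an instance if some setting of them makes it output 1.

**Definition 1 (exponent).** The *exponent* $\sigma(P)$ of a decision problem $P$ is the infimum of the numbers $c$ with the following property. For every integer $e\ge1$, nondeterministic circuits of size $O(2^{cN})$ decide $P$ on the instances with $N$ variables and size at most $N^e$.

We use two problems.

- **QC:** given a Boolean circuit $C$ and quantifiers $Q_1,\dots,Q_N$, is $Q_1y_1\cdots Q_Ny_N\,C(y)$ true?
- **COUNT:** given a Boolean formula over $\wedge,\vee,\neg$ and an integer $\nu$, does the formula have exactly $\nu$ models?

Exhaustive search shows that both exponents are at most 1, and we know of no better bound. A better bound for either would give nondeterministic circuits of size $(2-\varepsilon)^N$ for the unsatisfiability of formulas of any polynomial size. Williams (2016) asked about such circuits for unsatisfiability. The algorithms announced in 2026 that refute the Exponential Time Hypothesis do not provide them: on CNF formulas of length $L$ they take time $2^{O(L/\sqrt{\log L})}$, which is no gain when $L=N^2$ (see MIT Hardness Group 2026).

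The proofs that our policies will contain are tables of polynomials. They are based on the sum-check protocol (Lund et al. 1992) and on degree reduction (Shen 1992; Goldwasser, Kalai, & Rothblum 2008). Variables are grouped in blocks, as in Babai et al. (1991), to keep addresses short.

Fix an integer $e\ge1$ and a real $0<\delta<1$. Constants in $O(\cdot)$ may depend on both, and $N$ is assumed large. For $N\le m\le N^e$, let $p$ be the least prime above $2^m$, so that elements of $\mathbb F_p$ have $m+1$ bits. Set

$$\lambda=\lceil(2e+3)\log_2N\rceil,\qquad b=\lceil\lambda/\delta\rceil,\qquad D=N^e2^b,$$

$$H=\{0,\dots,2^b-1\},\qquad R=\{0,\dots,2^{b+\lambda}-1\}.$$

Then $|R|=N^{O(1)}$ and $H\subseteq R\subseteq\mathbb F_p$. We identify $H$ with $\{0,1\}^b$. Let $\psi$ be the tuple of $b$ univariate polynomials of degree less than $2^b$ that maps each $u\in H$ to its bits. For a tuple $X$, let $X[j{:=}u]$ be the result of replacing its $j$-th entry by $u$.

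**Definition 2 (chain).** A *chain* is a sequence $F_1,\dots,F_g$ of $g\le N^{e+2}$ polynomials over $\mathbb F_p$ in $X=(X_1,\dots,X_\ell)$, each of degree at most $D$ in every variable. Some are designated as *base polynomials*. Every other $F_i$ is obtained from earlier ones by one of two rules:

- the *point rule* $F_i(X)=1-F_{i'}(X)F_{i''}(X)$;
- the *line rule* in direction $j$, $F_i(X)=\sum_{u\in H}w_u(X_j)\,F_{i'}(X[j{:=}u])$, where the $w_u$ are given univariate polynomials.

The last polynomial must be a constant, called the *value* of the chain.

Let $G_1,\dots,G_g:R^\ell\to\mathbb F_p$ be arbitrary tables. A point $x\in R^\ell$ *confirms* a number $\nu$ if:

1. $G_i(x)=F_i(x)$ for each base polynomial $F_i$;
2. the equation defining each other $F_i$ holds at $X=x$, with the tables in place of the polynomials;
3. for each line rule applied to $F_{i'}$ in direction $j$, the function $u\mapsto G_{i'}(x[j{:=}u])$ agrees on $R$ with a polynomial of degree at most $D$;
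4. $G_g(x)=\nu$.

These conditions involve $N^{O(1)}$ table entries. If the tables are those of $F_1,\dots,F_g$, every point confirms the value of the chain.

**Lemma 1.** *Consider fewer than $2^K$ triples with the same parameters, each made of a chain, tables, and a number different from the value of the chain. There is a list of $K$ points of $R^\ell$ such that, for each triple, some point in the list does not confirm its number.*

*Proof.* Fix a triple, and let $x$ confirm its number. By condition 4, there is a least $i$ with $G_i(x)\ne F_i(x)$. By conditions 1 and 2, $F_i$ is neither a base polynomial nor the result of a point rule. It thus comes from some $F_{i'}$ by a line rule in some direction $j$.

By condition 2, $G_{i'}$ and $F_{i'}$ differ somewhere on the line $\{x[j{:=}u]:u\in R\}$. By condition 3, both have degree at most $D$ on this line, so they agree on at most $D$ of its points. By the minimality of $i$, the point $x$ is one of these.

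The lines in direction $j$ partition $R^\ell$. Summing over $i$, the fraction of confirming points is therefore at most $gD/|R|\le1/2$. The probability that $K$ independent random points all confirm is at most $2^{-K}$, and a union bound over the triples gives the list. □

## MDPs Can Run Programs

We now show how to make optimal actions display the result of a computation. That value iteration can carry out additions, subtractions and maxima was shown by Balaji et al. (2019) for explicit MDPs. We need a factored version with only a constant number of states per stored number.

A *program* has $2^k$ registers, named by $k$-bit strings and initially 0. In each round, every register simultaneously receives the value of its own expression. Expressions have size bounded by a constant. They are built with $+$, $-$, $\max$ and division by 2 from three kinds of atoms: registers, the constant 1, and terms

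$$\mathrm{avg}(i)=2^{-k'}\,|\{y\in\{0,1\}^{k'}:h(i,y)=1\}|.$$

Here $h$ is a fixed circuit, $i\in\{0,1\}^{k'}$, and $k'\le k$. Zero, negation, $\min$ and absolute value can all be expressed. A *description* of the program consists of $h$, if it is used, and a circuit mapping the name of a register to its expression. The *outputs* are the registers whose names begin with a given, possibly empty, prefix.

View each expression as a tree, in which $\mathrm{avg}(i)$ is a node whose only child is a leaf 1. By repeatedly replacing an atom $E$ with $\max(E,E)$, we put all leaves of all trees at the same constant depth $d\ge1$. We identify each register with the root of its tree. Each leaf is then identified with a root, or with a single node **1**. The MDP of the program is as follows.

**States:** two states $v^+$ and $v^-$ for each node $v$; a state $q_z$ for each output $z$; states $[y,0]$ and $[y,1]$ for each $y\in\{0,1\}^{k'}$; the initial state $s_0$; and an absorbing state $\bot$. A state is encoded by a tag of constant length and a string of $k$ bits. Unused codes behave like $\bot$.

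**Reward function:** $\mathbf 1^+$ and the states $[y,1]$ have reward 1. All other states have reward 0.

**Transition function:** from $s_0$, both actions lead to a uniformly random $q_z$. From $q_z$, action 1 leads to $z^+$ and action 0 to $z^-$. The states $[y,1]$ and $[y,0]$ have the same outgoing transitions as $\mathbf 1^+$ and $\mathbf 1^-$, respectively. The remaining transitions are below. A list stands for a uniformly chosen entry, and the action matters only where indicated.

| node $v$ | from $v^+$ | from $v^-$ |
|---|---|---|
| $\mathbf 1$ | $\bot$ | $(\mathbf 1^+,\mathbf 1^-)$ |
| $v_1+v_2$ | $(v_1^+,v_2^+)$ | $(v_1^-,v_2^-)$ |
| $v_1-v_2$ | $(v_1^+,v_2^-)$ | $(v_1^-,v_2^+)$ |
| $\max(v_1,v_2)$ | action 0: $(v_1^+,v_2^-)$; action 1: $(v_1^-,v_2^+)$ | $(v_1^-,v_2^-)$ |
| $v_1/2$ | $(v_1^+,\bot,\bot,\bot)$ | $(v_1^-,\bot,\bot,\bot)$ |
| $\mathrm{avg}(i)$ | each $[y,h(i,y)]$ with probability $2^{-k'-1}$, otherwise $\bot$ | $(\mathbf 1^-,\bot)$ |

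The *opening rule* of a policy maps each output $z$ to the action taken in $q_z$. The history at that point consists of $s_0$, the first action of the policy, and $q_z$. A circuit for the policy thus gives a circuit for the opening rule that is no larger.

**Lemma 2.** *This MDP has $k+O(1)$ variables, and its size is linear in $k$ plus the size of the description. For every horizon $T\ge2$, the opening rule of every optimal policy is 1 on the outputs that are positive after $\lfloor(T-2)/d\rfloor$ rounds, and 0 on those that are negative.*

*Proof.* To compute $t(s,s',a)$ it suffices to evaluate the circuits of the description once, make a constant number of comparisons, and select one of a constant number of $O(k)$-bit probabilities. This gives the size bound.

Define $\mathrm{val}_j(\mathbf 1)=1$ for all $j$. For any other node, let $\mathrm{val}_0(v)=0$, and let $\mathrm{val}_{j+1}(v)$ be the operation of $v$ applied to $\mathrm{val}_j$ of its children. For a node $\mathrm{avg}(i)$, this is the number $\mathrm{avg}(i)$.

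By induction on $\eta\ge1$, a node at height $\eta$ has $\mathrm{val}_j=0$ for $j<\eta$, since the four arithmetic operations map zeros to zero. For $j\ge\eta$, it has the value of its subexpression on $\mathrm{val}_{j-\eta}$ of the leaves. Taking $\eta=d$, we find that $\mathrm{val}_j(z)$ is the content of register $z$ after $\lfloor j/d\rfloor$ rounds.

Let $\Delta_j(v)=V_j(v^+)-V_j(v^-)$. We claim that

$$\Delta_j(v)=2^{-j}\,\mathrm{val}_j(v).$$

For the node **1**, this follows from $V_j(\mathbf 1^+)=1$ and $V_j(\mathbf 1^-)=1-2^{-j}$. For the other nodes, both sides are 0 when $j=0$. The last five rows of the table give, in order, the following values of $\Delta_{j+1}(v)$:

$$\tfrac12(\Delta_j(v_1)+\Delta_j(v_2)),\quad \tfrac12(\Delta_j(v_1)-\Delta_j(v_2)),\quad \tfrac12\max(\Delta_j(v_1),\Delta_j(v_2)),$$

$$\tfrac14\Delta_j(v_1),\quad \tfrac12\,\mathrm{avg}(i)\,\Delta_j(\mathbf 1).$$

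The claim follows by induction on $j$.

Every $q_z$ is reached with positive probability and with $T-1$ actions left. There, the advantage of action 1 over action 0 is $\Delta_{T-2}(z)$. □

## Compressing Short-Horizon Policies Beats Exhaustive Search

We begin with data structures.

**Theorem 1.** *Let $\alpha>0$. Suppose that, for every $e$, the two-action MDPs with $n$ variables and with size and horizon at most $n^e$ have optimal policies represented by data structures of $O(2^{\alpha n})$ bits, with query time polynomial in $n$. Then $\sigma(\mathrm{QC})\le\alpha$.*

*Proof.* Fix $e$ and $\delta$, and let $m=N^e$. It suffices to treat circuits made of at most $m$ NAND gates. Let $\ell=\lceil N/b\rceil$. After adding dummy variables, assignments are points of $H^\ell$.

*The chain.* For a Boolean function $f$ on $H^\ell$, let $\hat f$ be the unique polynomial of degree less than $2^b$ in each variable that agrees with $f$. Let $L_u$, for $u\in H$, be the Lagrange basis for $H$.

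- If $f$ is a variable in block $j$, then $\hat f$ is a component of $\psi(X_j)$. These are the base polynomials.
- If $f$ is the NAND of $f'$ and $f''$, apply the point rule to $\hat f'$ and $\hat f''$. Then apply the line rule with $w_u=L_u$ in each direction in turn. Each application preserves the values on $H^\ell$, brings the degree in its own variable below $2^b$, and raises no other degree. The result is $\hat f$.
- If $f$ results from $f'$ by fixing a variable in block $j$, one line rule in direction $j$ turns $\hat f'$ into $\hat f$. Here $w_u$ is the sum of $L_{u'}$ over the $u'\in H$ that become $u$ when the variable is fixed.

We process the gates of $C$, and then the quantifiers from the innermost. A quantifier is the conjunction or disjunction of two restrictions. This produces $O(\ell N^e)\le N^{e+2}$ polynomials, of degree less than $2^{b+1}\le D$ in each variable. They form a chain whose value is the truth value of the instance. Its rules and base polynomials are computable from the instance in polynomial time, given $p$.

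*The MDP.* For each $i$, a NAND circuit $\Gamma_i$ of size $N^{O(1)}$ computes $F_i(x)$ from $x$ and from values of earlier polynomials at $x$ or at points $x[j{:=}u]$ with $u\in H$. Number its gates so that the output gates come first.

Take a program with a register for each $x\in R^\ell$, each $i$, and each input or gate of $\Gamma_i$. Represent true by $1$ and false by $-1$. A gate with predecessors $z'$ and $z''$ has the expression $\max(-z',-z'')$. An input either is a constant, given by a bit of $x$, or copies the register of the appropriate earlier output gate. Unused registers hold 0, and all registers are outputs.

Dependencies are acyclic and have depth $N^{O(1)}$. After that many rounds, all registers hold the right values and keep them. The description has size $N^{O(1)}$. Lemma 2 gives an MDP with

$$N\le n\le \ell(b+\lambda)+O(\log N)\le(1+\delta)N+O(\log N)$$

variables. Its size and horizon are at most $n^{e'}$ for some constant $e'$, and the opening rule of any optimal policy gives every bit of every $F_i(x)$. By padding, we may let $n$, the horizon and the layout of register names depend only on $N$, $e$ and $\delta$.

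By hypothesis, an optimal policy is stored in $B=2^{\alpha(1+\delta)N}N^{O(1)}$ bits. Conversely, *every* string of $B$ bits defines tables $G_i$. To obtain $G_i(x)$, run the query algorithm on the string for each of the $m+1$ bits, and reduce the result modulo $p$. A run that exceeds the time bound or otherwise fails counts as 0.

*The nondeterministic circuit.* There are fewer than $2^K$ pairs made of an instance and a string, where $K=B+N^{O(1)}$. Apply Lemma 1 to the pairs whose instance is false, with the number 1. Build the resulting $K$ points into a circuit that guesses a string and accepts if all these points confirm 1. It accepts exactly the true instances.

The check consists of $KN^{O(1)}$ runs of the query algorithm and $K$ further polynomial-time computations. To provide random access, the circuit guesses the answer to each memory probe, after which a run takes $N^{O(1)}$ gates. It collects the resulting pairs (address, answer), together with the $B$ pairs (address, bit) of the guessed string. It sorts them by address and checks that neighbors with equal addresses carry equal bits. Sorting $M$ items takes $O(M\log^2M)$ comparators (Batcher 1968).

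The total size is $KN^{O(1)}=O(2^{\alpha(1+2\delta)N})$. Since $e$ and $\delta$ are arbitrary, the theorem follows. □

This argument loses half of the exponent when the policy is a circuit, because evaluating a circuit of size $B$ at about $B$ points costs about $B^2$. We recover the loss by letting an MDP with about $k$ variables count over $2k$ variables. The current state supplies one half of them, and the next state supplies the other.

For a circuit $h$ with $2k$ inputs and a string $\pi$ of length at most $k$, let $\#h(\pi)$ be the number of inputs that begin with $\pi$ and satisfy $h$.

**Lemma 3.** *For every such $h$ there is an MDP with $k+O(\log k)$ variables, horizon $O(k)$, and size polynomial in $k$ and the size of $h$, with the following property. If an optimal policy has a circuit of size $B$, then $\#h$ has a circuit of size $O(kB)+k^{O(1)}$.*

*Proof.* Use registers $z_{\pi,j}$ for $|\pi|\le k$ and $0\le j\le2k+1$, all of them outputs. The string $\pi$ is encoded in $k+1$ bits, as $1\pi$ with leading zeros. The expressions are

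$$z_{\pi,0}\leftarrow\begin{cases}\mathrm{avg}(\pi)&\text{if }|\pi|=k,\\ (z_{\pi0,0}+z_{\pi1,0})/2&\text{otherwise,}\end{cases}\qquad\quad z_{\pi,j+1}\leftarrow2|z_{\pi,j}|-1.$$

After $3k+2$ rounds no register changes. Apply Lemma 2 with $T=d(3k+2)+2$.

Fix $\pi$, and let $\theta_j$ be the final content of $z_{\pi,j}$. Then $\theta_0=\#h(\pi)/2^{2k-|\pi|}$. For $j\le2k$, the number $\theta_j$ lies in $[-1,1]$ and is a multiple of $2^{j-2k}$. Hence $\theta_{2k}\in\{-1,0,1\}$ and $\theta_{2k+1}=\pm1$.

Let $\xi_j$ be $1$ or $-1$ according to whether the opening rule is 1 or 0 on $z_{\pi,j}$. Then

$$\theta_{2k+1}=\xi_{2k+1},\qquad \theta_j=\xi_j\,(1+\theta_{j+1})/2.$$

The second equation also holds when $\theta_j=0$, whichever action is chosen. Thus $2k+2$ copies of the policy and some arithmetic compute $\#h(\pi)$. □

**Theorem 2.** *Let $\alpha>0$. Suppose that, for every $e$, the two-action MDPs with $n$ variables, size at most $n^e$ and horizon at most $en$ have optimal policies represented by circuits of size $O(2^{\alpha n})$. Then $\sigma(\mathrm{COUNT})\le\alpha$.*

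*Proof.* We work with a more general problem, SUM. An instance with $N$ variables and size $m\ge N$ consists of a number $\nu\in\mathbb F_p$ and an arithmetic formula $\Phi$ over $\mathbb F_p$ with at most $m$ nodes, where $p$ is the least prime above $2^m$. Leaves are variables or constants, and the operations are $+,-,\times$. The question is whether $\Phi$ sums to $\nu$ over $\{0,1\}^N$.

COUNT reduces to SUM with the same variables and a linear increase in size: eliminate disjunctions, and replace conjunction by product and $\neg f$ by $1-f$. It therefore suffices to bound $\tau=\sigma(\mathrm{SUM})\le1$. Fix $c>\tau$, $e$ and $\delta$. Also fix $m\le N^e$, since combining the circuits for all $m$ costs only a polynomial factor.

*The chain.* Let $\ell=\lfloor N/(2b)\rfloor$ and $N'=N-\ell b$, so that $N/2\le N'<N/2+b$. The only base polynomial is

$$F_1(X)=\sum_{y\in\{0,1\}^{N'}}\Phi(\psi(X_1),\dots,\psi(X_\ell),y).$$

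Since $\Phi$ has degree at most $m$, the polynomial $F_1$ has degree at most $D$ in each variable. For $1\le j\le\ell$, obtain $F_{j+1}$ from $F_j$ by the line rule in direction $\ell+1-j$, with all $w_u=1$. The value of this chain is the sum of $\Phi$.

*The MDP.* Define a circuit $h$ as follows. The first half of its input is $(j,\beta,x_1,\dots,x_\ell)$, with $0\le j\le\ell$, $0\le\beta\le m$ and $x\in R^\ell$. The second half is $y\in\{0,1\}^{N'}$. The shorter half is padded at its end, so that both have a length $k$ with

$$N/2\le k\le(1+\delta)N/2+O(\log N).$$

The circuit outputs 1 if the padding is zero, the last $j$ entries of $x$ are in $H$, and bit $\beta$ of $\Phi(\psi(x_1),\dots,\psi(x_\ell),y)\in\{0,\dots,p-1\}$ is 1. It has size $N^{O(1)}$, and

$$F_{j+1}(x)=\sum_{\beta=0}^m2^\beta\,\#h(j,\beta,x_1,\dots,x_{\ell-j})\pmod p.$$

By Lemma 3 and the hypothesis, the map $(i,x)\mapsto F_i(x)$ has a circuit of size $B=2^{\alpha(1+\delta)N/2}N^{O(1)}$. This bound does not depend on $\Phi$.

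*The nondeterministic circuit.* Take a universal circuit for circuits of size $B$. It has size $O(B\log B)$ (Valiant 1976), and each setting of its control bits defines tables $G_i$, with outputs read modulo $p$. There are fewer than $2^K$ pairs made of an instance and a setting, where $K=BN^{O(1)}$.

Apply Lemma 1 to the pairs whose instance is false, each with its own number $\nu$. Our circuit guesses a setting and accepts if all $K$ points confirm $\nu$. It accepts exactly the true instances.

At each point $x$, the table entries and conditions 2–4 cost $BN^{O(1)}$ gates. Condition 1 says that $G_1(x)=F_1(x)$. Once the constants $\psi(x_1),\dots,\psi(x_\ell)$ are substituted into the leaves of $\Phi$, this is an instance of SUM with $N'$ variables and the same $m$ and $p$. As $m\le(N')^{e+1}$ and $c>\tau$, a nondeterministic circuit of size $O(2^{cN'})$ checks it.

The total size is

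$$N^{O(1)}\left(B^2+B\,2^{cN/2}\right).$$

Since $e$ is arbitrary,

$$\tau\le\max\left\{\alpha(1+\delta),\ \frac{\alpha(1+\delta)+c}{2}\right\}.$$

Letting $\delta\to0$ and $c\to\tau$ gives $\tau\le\max\{\alpha,(\alpha+\tau)/2\}$, and so $\tau\le\alpha$. □

The first two bounds of the Introduction are the contrapositives of these theorems for $\alpha=1-\varepsilon$.

**Corollary 1.** *Let $0<\varepsilon<1$.*

1. *If $\sigma(\mathrm{QC})=1$, there is a class of MDPs of polynomial size and horizon whose optimal policies have no data structures of $O(2^{(1-\varepsilon)n})$ bits with polynomial query time.*
2. *If $\sigma(\mathrm{COUNT})=1$, there is a class of MDPs of polynomial size and horizon $O(n)$ whose optimal policies have no circuits of size $O(2^{(1-\varepsilon)n})$.*

## Very Long Horizons Need No Assumption

Given enough rounds, a program can search for a hard function and then keep it on display.

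**Lemma 4.** *Fix a Turing machine. Suppose that, on an input $w$ with $1\le|w|\le2^k$, it prints finitely many strings of length $2^k$, and that the last one, $f$, is completed at step $J$. The machine need not halt. There is an MDP with $k+O(1)$ variables and size $O(k+|w|)$ such that, for every horizon $T\ge(J+|w|)^c$, every optimal policy has the opening rule with truth table $f$. All constants, including $c$, depend only on the machine.*

*Proof.* With polynomial slowdown, we may assume that the machine has a finite control and two binary stacks, the first of which initially holds $w$. Its control state signals when a bit is printed and when a string is complete.

Control states are stored in a constant number of registers with values 0 and 1, on which $\min$, $\max$ and $1-z$ compute any Boolean function. For $\chi\in\{0,1\}$ and $v,v'\in[0,1]$, the choice "if $\chi$ then $v$ else $v'$" is $\min(\chi,v)+\min(1-\chi,v')$.

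Following Siegelmann and Sontag (1995), we store a stack with bits $\beta_1,\beta_2,\dots$, from the top, as $\gamma=\sum_i(2\beta_i+1)4^{-i}$. Write $\langle v\rangle=\min(1,\max(0,v))$. Then:

- $\langle4\gamma\rangle$ is 1 if the stack is nonempty, and 0 otherwise;
- the top bit of a nonempty stack is $\beta_1=\langle4\gamma-2\rangle$;
- popping gives $\langle4\gamma-2\beta_1-1\rangle$;
- pushing $\beta$ gives $(\gamma+2\beta+1)/4$.

One round therefore simulates one step, with expressions of constant size.

To load the input, use registers $I_i\leftarrow(I_{i+1}+2w_i+1)/4$ and $W_i\leftarrow W_{i+1}$ for $1\le i\le|w|$. Here $I_{|w|+1}$ and $W_{|w|+1}$ stand for the constants 0 and 1. The register $W_1$ first becomes 1 after $|w|$ rounds, when $I_1$ encodes $w$. The all-zero control state is a waiting state: it copies $I_1$ to the first stack, and starts the machine when it reads $W_1=1$.

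For the display, use registers $P_i,Y_i,Z_i$ for $0\le i<2^k$. When a bit is printed, each $P_i$ takes the value of $P_{i+1}$, and the last one takes the new bit. When a string is complete, each $Y_i$ takes the value of $P_i$. Otherwise these registers keep their values. The outputs are $Z_i\leftarrow2Y_i-1$. After $(J+|w|)^{O(1)}$ rounds, their signs spell $f$ forever.

Names have $k+O(1)$ bits. The description only has to increment and compare indices and look up a bit of $w$, which takes $O(k+|w|)$ gates. Lemma 2 now applies. □

We say that *E is hard for nondeterministic circuits* if, for some $\beta>0$, a language decidable in time $2^{O(N)}$ has no nondeterministic circuit of size $2^{\beta N}$ at any sufficiently large length $N$.

We use the following known consequence of this assumption (Klivans & van Melkebeek 2002; Shaltiel & Umans 2005, 2006). For all large $M$ there is a generator from $O(\log M)$ bits to $M$ bits, uniformly computable in time $M^{O(1)}$, such that every nondeterministic circuit of size at most $M$ accepts a random output of the generator and a uniform string with probabilities differing by at most $1/4$.

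**Theorem 3.** *For each item below and all large $n$, there is an MDP with $n$ variables, two actions, rewards in $\{0,1\}$ and size $O(n)$, together with a Boolean function $f$ on a set of its states. For every horizon in the stated range, every optimal policy chooses its second action according to $f$.*

1. *With no assumption: the range is $T\ge2^{2^n}$, and $f$ needs circuits of size $\Omega(2^n/n)$.*
2. *If E is hard for nondeterministic circuits: the range is $T\ge2^{cn}$ for a constant $c$, and $f$ needs circuits of size $\Omega(2^n/n)$.*
3. *With no assumption: the range is all sufficiently large $T$, depending on $n$, and the truth table of $f$ has Kolmogorov complexity $\Omega(2^n)$.*

*Proof.* We apply Lemma 4 with $k=n-C$ for a large constant $C$, adding unused variables to reach $n$. Call a string of length $2^k$ *easy* if it is the truth table of a circuit with at most $2^k/(10k)$ gates. By counting circuits, only an $o(1)$ fraction of the strings are easy.

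For item 1, the machine on input $1^k$ lists the easy strings and prints the first string that is not easy. This takes $2^{O(2^k)}$ steps. If $C$ is large enough, the horizon required by Lemma 4 is at most $2^{2^n}$.

For item 2, a nondeterministic circuit of size $M=2^{O(k)}$ recognizes the strings whose first $2^k$ bits are easy, by guessing a circuit and evaluating it everywhere. It accepts an $o(1)$ fraction of all strings. Hence, for some seed of length $O(k)$, the first $2^k$ output bits of the generator are not easy. The machine receives $1^k0$ followed by this seed, and prints these bits in time $2^{O(k)}$.

For item 3, the machine on input $1^k$ runs in parallel all programs shorter than $2^k$ bits for a fixed universal machine. It maintains the first string of length $2^k$ that is not the result of any program that has halted so far. It prints this string at the start and whenever the string changes. There are fewer than $2^{2^k}$ programs, so the string always exists and changes finitely often. Its last value has Kolmogorov complexity at least $2^k$. □

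Item 3 is not tied to circuits. Any encoding from which a fixed algorithm can recover $f$ takes $\Omega(2^n)$ bits, however long the algorithm is allowed to run.

## Conclusions

For polynomial horizons, any general method that saves a constant fraction of the exponent of the policy table gives the same saving for nondeterministic circuits on QC or on COUNT, according to the representation. For doubly exponential horizons, a single decision rule can need the largest possible circuits, up to a constant factor, with no assumption.

Removing the assumptions for the shorter horizons would separate complexity classes. With a polynomial horizon, optimal actions are computable in polynomial space, so any superpolynomial bound implies PSPACE ⊄ P/poly. With horizon $2^{O(n)}$, value iteration takes exponential time, so a superpolynomial bound on a decision rule implies EXP ⊄ P/poly.

We now compare our results with earlier ones. Liberatore (2002; 2004) and Allender et al. (2002) derive superpolynomial bounds from weaker assumptions than those of Corollary 1. Under exponential hardness assumptions, reductions that store the instance in the state give larger bounds, but the variables spent on the instance and on work space are lost from the exponent. Theorems 1 and 2 lose nothing.

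The result of Allender et al. also covers approximate policies and dynamic Bayes nets, and ours do not subsume it in these respects. The differences in value that we exploit are exponentially small or smaller. We also use the freedom of the circuit representation, including actions with exponentially many outcomes.

Zhu, Huang, and Russell (2024) prove an unconditional exponential bound for optimal Q-functions, but only for circuits of constant depth. Feng and Zhong (2023) give MDPs whose optimal policies are NP-complete to evaluate, and draw consequences for networks of constant depth. Our circuit bounds place no restriction on depth.

Several ingredients come from elsewhere. Balaji et al. (2019) use their simulation to prove that explicit MDPs with a binary horizon are EXPTIME-complete, which is a statement about the time needed to find an action. Guessing a circuit for the prover goes back to Lund et al. (1992), and fixing random choices by a union bound to Adleman (1978). The split of the variables into halves in Theorem 2 follows Williams (2016). The search for a hard function in Theorem 3 is classical diagonalization, as in Kannan (1982), and its replacement by a generator follows Klivans and van Melkebeek (2002). Chukhin et al. (2024) also derive size lower bounds from the nondeterministic hardness of unsatisfiability, among them $2^{\Omega(n/\log n)}$ for monotone circuits.

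We leave open whether policies that earn a constant fraction of the optimal reward within a polynomial horizon also need size $2^{(1-\varepsilon)n}$ under similar assumptions.
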